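\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{epigraph}

\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}
\def\Var{\mathbf{Var}}
\def\sign{\mathrm{sign}}
\def\bY{\mathbf{Y}}
\def\bU{\mathbf{U}}
\def\bv{\mathbf{v}}
\def\toP{\overset{\PP}{\longrightarrow}}
\def\toD{\overset{d}{\longrightarrow}}

\title{\bf The Space Oddity at a Glance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Center a ball of radius $r$ at each vertex of the cube $[-1,1]^n$, and draw a
uniformly random line through the origin. Bar and Pozdnyakov proved that, as
$n\to\infty$, the probability that the line meets a ball rises from 0 to 1 along
a normal distribution function, in a window of constant width around
$r=\sqrt{(1-2/\pi)n}$. We give a short proof that looks at a single point of the
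line. The squared distance from this point to the nearest vertex is a sum of
independent terms. It is never smaller than the squared distance from the whole
line, and on average it is larger by exactly $1-2/\pi$, in every dimension. One
application of the classical Central Limit Theorem then gives the full result.
\end{abstract}

\noindent{\it Keywords:} Central Limit Theorem, High Dimensional Cube, Random
Line, Sharp Threshold.

\section{Introduction: A Second Look}

\begin{epigraphs}
\qitem{{\it Can you derive the result differently? Can you see it at a glance?}}%
      {George P\'olya}
\end{epigraphs}

These are questions to ask after a problem has been solved \citep{polya1945}. We
put them to a problem of \cite{bar2024}, which grew out of an arrangement of
balls described by \cite{steele2004}. Place a lamp at the origin and an opaque
closed ball of radius $r$ at each of the $2^n$ vertices of $[-1,1]^n$. How much
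of the light is stopped? More precisely, what is the probability $p_n(r)$ that a
uniformly random line through the origin meets at least one ball?

Bar and Pozdnyakov showed that for large $n$ the function $p_n$ is close to a
normal distribution function with mean $\sqrt{(1-2/\pi)n}$ and standard
deviation about $0.28$. The exact statement is Corollary~2 of their paper, and
Corollary~\ref{main} of this one.

Where does the work lie? The distance from the line to the nearest vertex
involves a ratio of two dependent random sums. Bar and Pozdnyakov split this
ratio into a linear part and a remainder, control the remainder and the random
denominator, and finish with the delta method. Essentially the same ratio had
appeared earlier as the width of a cube in a random direction, whose asymptotic
normality was proved by \cite{ppz2014} and \cite{klz2017}.

We replace the expansion of the ratio by the following observation. If one
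random variable is always at least as large as another, then the mean distance
between them is just the difference of their means. It is therefore enough to
find a sum of independent terms that lies above the squared distance, and to
compute two expectations. The whole proof is in Sections~\ref{sec:point}
and~\ref{sec:line}.

Its only substantial tool is the Central Limit Theorem (CLT) for independent
identically distributed (i.i.d.) real random variables with finite variance. We
also use two basic facts about convergence in distribution
\citep[Lemmas 2.8 and 2.11]{vdv1998}: adding a term that tends to 0 in
probability does not change the limit, and when the limiting distribution
function is continuous, the distribution functions converge uniformly.

\section{An Easier Question}\label{sec:point}

Let $\bY=(Y_1,\dots,Y_n)$ have i.i.d.\ standard normal coordinates. Its density
depends only on the Euclidean length $\|\bY\|$. So, by polar coordinates, the
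direction $\bU=\bY/\|\bY\|$ is uniform on the unit sphere and independent of
$\|\bY\|$. We take the line spanned by $\bY$ as our random line. Put
$$\mu=\sqrt{2/\pi},\qquad \beta=1-\mu^2=1-2/\pi,$$
and recall that the first four moments of $|Y_i|$ are $\mu$, $1$, $2\mu$
and $3$.

Before dealing with the whole line, let us ask how far one of its points,
$\mu\bY$, is from the vertices. The vertex nearest to a point is found by
rounding each coordinate to $\pm1$, so the squared distance is
$$S=\sum_{i=1}^n\bigl(1-\mu|Y_i|\bigr)^2.$$
The terms are i.i.d., with mean $1-2\mu^2+\mu^2=\beta$ and variance
$$\sigma^2=(1-4\mu^2+6\mu^2-8\mu^4+3\mu^4)-(1-\mu^2)^2
          =4\mu^2-6\mu^4=\frac{8(\pi-3)}{\pi^2}.$$
The CLT answers the easier question:
\begin{equation}\label{clt}
\frac{S-\beta n}{\sigma\sqrt n}\toD N(0,1).
\end{equation}
Why the factor $\mu$? Since $\EE(1-c|Y_i|)^2=\beta+(c-\mu)^2$, it is the
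constant $c$ for which $c\bY$ is closest to the vertices in mean square.

\section{Back to the Whole Line}\label{sec:line}

Let $d$ be the distance from the random line to the nearest vertex, so that
$p_n(r)=\PP(d\le r)$. How much do we lose by looking at only one point?

\begin{prop}\label{gap}
For every $n\ge1$ we have $d^2\le S$ and $\EE(S-d^2)=\beta$.
\end{prop}

\begin{proof}
The inequality holds because the point $\mu\bY$ lies on the line.

By the Pythagorean theorem, the squared distance from a vertex $\bv$ to the line
is $n-(\bv\cdot\bU)^2$. The maximum of $|\bv\cdot\bU|$ over $\bv\in\{-1,1\}^n$
is $L=|U_1|+\dots+|U_n|$, so $d^2=n-L^2$. Now,
$L\,\|\bY\|=|Y_1|+\dots+|Y_n|$, and the two factors on the left are independent.
Squaring and taking expectations gives
$$n\,\EE(L^2)=n+n(n-1)\mu^2.$$
Hence $\EE(d^2)=n-1-(n-1)\mu^2=(n-1)\beta$, whereas $\EE(S)=n\beta$.
\end{proof}

A loss with bounded mean cannot be seen on the scale $\sqrt n$ of (\ref{clt}).
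Thus the point and the line have the same limit law. As usual, $\Phi$ denotes
the standard normal distribution function.

\begin{corr}\label{uniform}
As $n\to\infty$,
$$\sup_{r\ge0}\left|\,p_n(r)-\Phi\left(\frac{r^2-\beta n}{\sigma\sqrt n}\right)\right|\to0.$$
\end{corr}

\begin{proof}
By Proposition~\ref{gap} and Markov's inequality, $(S-d^2)/\sqrt n\toP0$. So
(\ref{clt}) remains true with $d^2$ in place of $S$, and the distribution
functions converge uniformly because $\Phi$ is continuous. Finally,
$p_n(r)=\PP(d^2\le r^2)$.
\end{proof}

The theorem of \cite{bar2024} now follows by substitution. To state it, let
$$\tau=\frac{\sigma}{2\sqrt\beta}=\sqrt{\frac{2(\pi-3)}{\pi(\pi-2)}}.$$

\begin{corr}\label{main}
Let $r_n$ be the common radius of the balls centered at the vertices of
$[-1,1]^n$. As $n\to\infty$, the probability $p_n(r_n)$ that a uniformly random
line through the origin meets one of them tends to
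\begin{enumerate}
\item $0$, if $r_n\le\sqrt{\alpha n}$ for a fixed $\alpha<1-2/\pi$;
\item $1$, if $r_n\ge\sqrt{\alpha n}$ for a fixed $\alpha>1-2/\pi$;
\item $\Phi(z)$, if $r_n=\sqrt{(1-2/\pi)n}+z\tau$ for a fixed $z\in\mathbb R$
and all large $n$.
\end{enumerate}
\end{corr}

\begin{proof}
Put $z_n=(r_n^2-\beta n)/(\sigma\sqrt n)$. In the first case
$z_n\le(\alpha-\beta)\sqrt n/\sigma\to-\infty$. In the second,
$z_n\ge(\alpha-\beta)\sqrt n/\sigma\to\infty$. In the third,
$z_n=z+z^2\tau^2/(\sigma\sqrt n)\to z$. Apply Corollary~\ref{uniform}.
\end{proof}

\section{Concentration in Every Dimension}

The proof is complete, but Proposition~\ref{gap} says a little more, because it
is not an asymptotic statement. It shows, with no limit theorem at all, that the
window has bounded width in every dimension. Indeed,
$\EE|S-\beta n|\le\sqrt{\Var(S)}=\sigma\sqrt n$, and so for all $n\ge1$
$$\EE\bigl|d-\sqrt{\beta n}\bigr|
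\le\frac{\EE|d^2-\beta n|}{\sqrt{\beta n}}
\le\frac{\sigma\sqrt n+\beta}{\sqrt{\beta n}}
=2\tau+\sqrt{\frac{\beta}{n}}<1.2.$$
Bar and Pozdnyakov explain the narrow window informally, by noting that a sphere
of high dimension behaves much like a product space. For this problem,
Proposition~\ref{gap} makes the comparison exact. The variable $d^2$ is a
function on the sphere, $S$ is an additive function on a product space, and
$\EE|S-d^2|=1-2/\pi$.

\section{Discussion}

What has been saved? Write $s=\sum|Y_i|$ and $t=\sum Y_i^2$, so that
$d^2=n-s^2/t$. The earlier arguments known to us all linearize a ratio of this
kind. \citet[Proposition 2]{bar2024} do it by hand, as do
\citet[Proposition 4.4]{ppz2014} in the wider setting of projections of any
fixed dimension. The quickest textbook route combines the bivariate CLT for
$(s,t)$ with the multivariate delta method \citep[Theorem 3.1]{vdv1998}, which
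carries out the expansion inside a general theorem. The proof above needs no
expansion, no joint limit law and no law of large numbers for the denominator.
Its single error term has an obvious sign and an exactly known mean. The one
extra input is the independence of $\bU$ and $\|\bY\|$, which comes from the
same symmetry that makes $\bU$ uniform. Up to sign and centering, $S$ is the sum
that Bar and Pozdnyakov reach at the end of their expansion. Recognizing it as a
squared distance is what makes the expansion unnecessary.

Their two other limit theorems are not needed here, but they are easy to
recover. First, the angle $\theta$ between the line and the nearest vertex
satisfies $\sqrt n\cos\theta=L$. For fixed $x$ and large $n$,
$$\PP(L\le\mu\sqrt n+x)=\PP\bigl(d^2-\beta n\ge-2\mu x\sqrt n-x^2\bigr)
\to\Phi(2\mu x/\sigma),$$
that is, $\sqrt n(\cos\theta-\mu)\toD N(0,1-3/\pi)$. As $L$ is the width of the
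unit cube in the direction $\bU$, this is also Theorem~3.6 of \cite{klz2017}.
Second, replace the $|Y_i|$ in $s$ and $t$ by any positive i.i.d.\ variables
$X_i$ with $\EE(X_i)=m$, $\EE(X_i^2)=1$ and $\EE(X_i^4)<\infty$. The exact mean
in Proposition~\ref{gap} is no longer available, but
$$\sum_{i=1}^n(1-mX_i)^2-\Bigl(n-\frac{s^2}{t}\Bigr)=\frac{(s-mt)^2}{t}.$$
The right side is bounded in probability, because $s-mt$ is a centered sum with
variance $O(n)$ and $t/n\toP1$. Hence $\sqrt n\,(s^2/(nt)-m^2)$ is
asymptotically normal with mean 0 and variance $\Var\bigl((1-mX_1)^2\bigr)$.

Several ingredients of the proof have a history. The formula for $d^2$ is in
\cite{bar2024}. The identity $\EE(L^2)=1+2(n-1)/\pi$ appears, with the
computation that we repeated, in \citet[Example 3.3]{klz2017}, where it settles
a conjecture of Finch. An equivalent identity gives the mean squared error of a
one-bit compression scheme \citep[Theorem 2]{drive2021}, and the moments of a
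closely related statistic go back to \cite{geary1936}. The factor $\mu$ is the
least squares coefficient of $\sign(Y_i)$ on $Y_i$, familiar in signal
processing from \cite{bussgang1952}. Comparing moments in order to replace a
statistic by a sum of independent terms is in the spirit of H\'ajek's projection
method \citep[Chapter 11]{vdv1998}, which uses orthogonality and variances where
we use an inequality and means. The contribution of this note is to combine the
inequality $d^2\le S$ with the exact mean so as to obtain the limit theorem. We
are not aware of an earlier proof along these lines.

\end{document}
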